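# Profile Expected Improvement Can Be Polynomially Slower than a Sparse Grid at Reconstructing Profile Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile expected improvement (PEI) is a sequential criterion for learning both the maximum of $f(\alpha,\cdot)$ and its location as functions of $\alpha$. We study how well it learns the location. We work on a square, with exact evaluations and a fixed centered separable Matérn prior of half-integer smoothness $\nu\ge3/2$. The objective lies in the reproducing kernel Hilbert space and has a quadratic ridge of interior profile maximizers. Accuracy is measured by the local radius of information in the uniform norm. After $n$ evaluations PEI has accuracy $O(n^{-\nu/2})$. For $\nu=3/2$ and a nonconstant optimizer, no design does better. For $\nu\ge5/2$, a fixed sparse grid has accuracy $O(n^{-(\nu-1)})$, and we prove that PEI is polynomially slower on *every* such objective with nonconstant optimizer. An explicit example shows that, for $\nu\ge5/2$, the bound $O(n^{-\nu/2})$ cannot be replaced by $o(n^{-\nu/2})$, even when the criterion is maximized exactly.

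**Key words.** profile optimization, expected improvement, kriging, lower bounds, sparse grids, incomplete learning

**AMS subject classifications.** 62L05, 41A25, 65D05, 90C56

## 1. Introduction

In many design problems one needs to know the best attainable response for each value of a parameter, and also the setting that produces it. For an expensive function $f$ on $A\times V$, these are the *profile optimum* and the *profile optimizer*,
$$f^\star(\alpha)=\max_{v\in V}f(\alpha,v),\qquad v_f^\star(\alpha)=\arg\max_{v\in V}f(\alpha,v).\tag{1.1}$$

Ginsbourger, Baccou, Chevalier, Perales, Garland, and Monerie [5] proposed to learn both by maximizing the *profile expected improvement* (PEI). They proved that the resulting design is dense for objectives in the reproducing kernel Hilbert space (RKHS) of a fixed kernel with the no-empty-ball property. PEI is built around $f^\star$, yet in their two-dimensional experiments with a separable Matérn kernel of smoothness $\nu=3/2$ it also recovered $v_f^\star$ well. They suggested that a criterion aimed at the optimizer might do substantially better.

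We show that the room for improvement depends on $\nu$. In the two-dimensional, fixed-prior, noise-free setting of section 2, and for the regular objectives defined there, we obtain the following exponents of $1/n$ for the accuracy on $v_f^\star$.

| | $\nu=3/2$ | $\nu=5/2$ | $\nu=7/2$ | half-integer $\nu\ge5/2$ |
|---|---|---|---|---|
| Best design (nonconstant $v_f^\star$) | $3/4$ | $3/2$ | $5/2$ | $\nu-1$ |
| Guaranteed by PEI, and sharp in the worst case | $3/4$ | $5/4$ | $7/4$ | $\nu/2$ |
| Ceiling for exact PEI on each $f$ with nonconstant $v_f^\star$ | $3/4$ | $1.326\ldots$ | $1.961\ldots$ | $\mu_\ast<0.62\,\nu$ |

Thus PEI has the optimal order for the smoothness used in [5]. From $\nu=5/2$ on, which is the default in DiceKriging [10], it loses a power of $n$ to a design that ignores the data. Locating the ridge of profile maximizers requires the slope of $f$ across it, and PEI places its points too close to the ridge to measure that slope well.

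To our knowledge, no rates for PEI have been published. The closest results concern the global maximum *value*. Bull [2] gave rates for expected improvement, and Vazquez and Petit [12] proved that it attains the minimax rate under a fixed Matérn prior. Wang et al. [13] proved a logarithmic loss for Thompson sampling with a one-dimensional Matérn-$5/2$ kernel. Kyger et al. [7] observed numerically that PEI explores too little in $\alpha$, whereas the defect found here is in $v$. It resembles the incomplete learning of greedy control rules [8] and the suboptimal allocation of expected improvement among finitely many noisy alternatives [9].

Section 2 fixes the setting and gives benchmarks. Section 3 proves the upper bound for PEI and the lower bounds for individual objectives. Section 4 treats the example attaining the exponent $\nu/2$, and section 5 concludes.

## 2. Benchmarks in the static framework

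### 2.1. Setting and measures of accuracy

Let $A=V=[-1,1]$. The prior is centered, with covariance
$$k\big((\alpha,v),(\alpha',v')\big)=k_A(\alpha-\alpha')\,k_V(v-v').$$
Here $k_A,k_V$ are Matérn correlation functions with arbitrary fixed ranges and smoothness $\nu=r-\frac12$, where $r\ge2$ is an integer. The RKHS is $\mathcal H=\mathcal H_A\otimes\mathcal H_V$, with norm $\|\cdot\|$. Each factor is the Sobolev space $H^r(-1,1)$ with an equivalent norm. Write $K_x=k(x,\cdot)$, and fix $\Theta\in C_c^\infty(-1,1)$ with $\Theta\ge0$ and $\Theta(0)=\Theta'(0)=1$. We use two elementary facts.

- **(F1)** The map $v\mapsto k_V(\cdot-v)\in\mathcal H_V$ is of class $C^{r-1,1/2}$, by Sobolev embedding. On an interval of length $h$, its Taylor polynomial of degree $r-1$ has error $O(h^\nu)$, and error $O(h^{\nu-1})$ in the first derivative. The same holds for $A$. In particular, $\mathcal H$ embeds in $C^{r-1,1/2}(A\times V)$.
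- **(F2)** For $h\le1$, the bump $h^\nu\Theta((\cdot-y)/h)$, as a function of $\alpha$ alone or of $v$ alone, has norm $O(1)$. A combination of disjointly supported bumps in the same variable, with coefficients $c_j$, has squared norm $O(\sum c_j^2)$.

For a design $x_i=(\alpha_i,v_i)$, $i\le n$, let $\mathcal N_n\subset\mathcal H$ consist of the functions vanishing on it, and let $P_n$ be the orthogonal projection onto $\mathcal N_n$. The kriging mean and standard deviation satisfy
$$m_n=f-P_nf,\qquad \sigma_n(x)=\|P_nK_x\|,\qquad |f-m_n|\le\|f\|\,\sigma_n .$$

**Definition 2.1.** *A function $f\in\mathcal H$ is* regular *if there are a Lipschitz map $\gamma:A\to(-1,1)$ and constants $c,C>0$ such that, on $A\times V$,*
$$c\,(v-\gamma(\alpha))^2\le\Delta(\alpha,v):=f^\star(\alpha)-f(\alpha,v)\le C\,(v-\gamma(\alpha))^2 .$$

Then $\gamma=v_f^\star$, and we call its graph the *ridge*. For $\nu\ge5/2$, regularity means that each $f(\alpha,\cdot)$ has a unique maximizer, which is interior and has negative second derivative. By the implicit function theorem, in that case $\gamma\in C^{r-2,1/2}$ and regular functions form an open subset of $\mathcal H$. On this subset the constants are locally uniform and $f\mapsto\gamma$ is continuous into $C(A)$.

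Throughout, $f$ is regular. Constants $c,C$ and those implied by $\lesssim$ never depend on $n$, and asymptotic inequalities are meant for all large $n$.

Fix any $\delta>0$. Our measure of accuracy is a local radius of information (cf. [11]):
$$R_n=\sup\big\{|v-\gamma(\alpha)|:\ \alpha\in A,\ g\in\mathcal N_n,\ \|g\|\le\delta,\ v\text{ maximizes }(f+g)(\alpha,\cdot)\big\}.$$
For $\delta\ge\|f\|$ it bounds the plug-in error $\|v^\star_{m_n}-\gamma\|_\infty$. Conversely, a deterministic strategy sees the same data under $f$ and $f+g$. Every estimator therefore errs on one of them by at least half the distance between their optimizers.

We also consider the risk indicator of [5, (2.15)], namely $\mathrm{risk}_n=\mathbb E\|v_Z^\star-\gamma\|_\infty$, where $Z$ is a conditional simulation. Both quantities are controlled by the posterior standard deviation of the transverse slope. Put
$$G_n=\max_\alpha\|P_n\partial_vK_{(\alpha,\gamma(\alpha))}\|,\qquad \overline G_n=\max_x\|P_n\partial_vK_x\|.$$

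**Lemma 2.2.** *For $\nu\ge5/2$ and any design,*
$$G_n\lesssim R_n\lesssim\overline G_n,\qquad G_n\lesssim\mathrm{risk}_n\lesssim\overline G_n\sqrt{\log(e+1/\overline G_n)} .$$

*Proof.* Let $v$ maximize $\tilde f(\alpha,\cdot)$, where $\tilde f$ is $C^2$ in $v$, and put $u=v-\gamma(\alpha)$. Then
$$cu^2\le\Delta(\alpha,v)\le|u|\,\|\partial_v(\tilde f-f)\|_\infty .$$
Moreover, either $v=\pm1$, so that $|u|\gtrsim1$, or
$$|\partial_v\tilde f(\alpha,\gamma(\alpha))|\le|u|\,\|\partial_v^2\tilde f\|_\infty .$$
Taking $\tilde f=f+g$ gives the bounds on $R_n$.

For the risk take $\tilde f=Z$. We use Dudley's bound [1, Theorem 1.3.3]: a centered Gaussian field on the square with standard deviation at most $s$, and increments of standard deviation $O(|x-x'|^{1/2})$, has expected uniform norm $O(s\sqrt{\log(e+1/s)})$. Applied to $\partial_v(Z-m_n)$, it gives the upper bound. Applied to $\partial_v^2(Z-m_n)$, it shows that $\|\partial_v^2Z\|_\infty\le C$ with probability at least $0.9$. At a ridge point attaining $G_n$, the Gaussian variable $\partial_vZ$ exceeds $G_n/2$ in modulus with probability at least $0.6$. The lower bound follows. ∎

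### 2.2. What a design can achieve

The construction in part (ii) below is a standard anisotropic sparse grid [3].

**Proposition 2.3.** (i) *If $\gamma$ is nonconstant, every $n$-point design has $R_n\gtrsim n^{-\max(\nu/2,\,\nu-1)}$.*

(ii) *There is a fixed sequence of points with $\overline G_n\lesssim n^{-(\nu-1)}$. For $\nu\ge5/2$ it gives $R_n\lesssim n^{-(\nu-1)}$ and $\mathrm{risk}_n\lesssim n^{-(\nu-1)}\sqrt{\log n}$ for every regular $f$.*

*Proof.* (i) The middle third of $\gamma(A)$ contains an interval $(v_0-h,v_0+h)$, with $h\asymp1/n$, free of the $v_i$. Let $g=ch^\nu\Theta((v-v_0)/h)\in\mathcal N_n$, with $c$ small enough that $\|g\|\le\delta$. Then $G_n\gtrsim h^{\nu-1}$, which settles the case $\nu\ge5/2$.

For $\nu=3/2$, choose $\alpha$ with $|\gamma(\alpha)-v_0|=c'h^{3/4}$. If $c'$ is small, then $(f+g)(\alpha,v_0)>f^\star(\alpha)$. All maximizers of $(f+g)(\alpha,\cdot)$ then lie within $h$ of $v_0$, so $R_n\gtrsim h^{3/4}$.

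(ii) Let $Q_l$ be piecewise interpolation of degree $r-1$ on $2^l$ equal cells, at equispaced nodes including the cell endpoints. Put $D_l=Q_l-Q_{l-1}$, with $Q_{-1}=0$. By (F1), the functionals $g\mapsto(D_lg)(\alpha)$ and $g\mapsto(D_jg)'(v)$ have norms $O(2^{-\nu l})$ and $O(2^{-(\nu-1)j})$, derivatives being one-sided. Their tensor products sum to $g\mapsto\partial_vg(\alpha,v)$, and the $(l,j)$ term uses a grid of $O(2^{l+j})$ points.

Fix $1<\kappa<\nu/(\nu-1)$. The grids with $\kappa l+j\le L$ contain $O(2^L)$ points in total. The remaining terms have total norm
$$\lesssim 2^{-(\nu-1)L}\sum_{l\ge0}2^{-(\nu-\kappa(\nu-1))l}\lesssim2^{-(\nu-1)L}.$$
Enumerate these nested point sets by increasing $L$. ∎

## 3. Adaptive design by PEI: Upper and lower bounds

### 3.1. Problem setup and main results

Let $M_n=\max_{i\le n}f(x_i)$ and $\tau(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The criterion of [5] is
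$$\mathrm{PEI}_n(x)=\sigma_n(x)\,\tau\!\left(\frac{m_n(x)-T_n(\alpha)}{\sigma_n(x)}\right),\qquad T_n(\alpha)=\min\big(m_n^\star(\alpha),M_n\big),$$
with value zero at design points. A *run* starts from any $n_0\ge1$ distinct points and satisfies, for a fixed $\theta\in(0,1]$,
$$\mathrm{PEI}_n(x_{n+1})\ge\theta\rho_n,\qquad\rho_n:=\max\mathrm{PEI}_n\qquad(n\ge n_0).$$
It is *exact* if $\theta=1$. Ties may be broken arbitrarily.

**Theorem 3.1.** *For $\nu\ge3/2$ and regular $f$, every run satisfies*
$$R_n\lesssim n^{-\nu/2},\qquad\|m_n^\star-f^\star\|_\infty\lesssim n^{-\nu}.$$
*The constants depend only on $k,\theta,n_0,\delta$, a bound on $\|f\|$, and the constants in Definition 2.1, including the Lipschitz constant.*

By Proposition 2.3(i), the first bound is optimal among all designs when $\nu=3/2$ and $\gamma$ is nonconstant. For $\nu\ge5/2$ put
$$F(\mu)=\frac{\nu(\nu-1)}{\nu-1+\mu},\qquad\mu_1=F(\nu/2)=\frac{2\nu(\nu-1)}{3\nu-2},$$
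and let $\mu_\ast$ be the positive fixed point of $F$. Then $\nu/2<\mu_\ast<\mu_1<\nu-1$. Also $(\mu_\ast/\nu)^2<1-\mu_\ast/\nu$, so $\mu_\ast<\frac{\sqrt5-1}2\,\nu$.

**Theorem 3.2.** *Let $\nu\ge5/2$, and let $f$ be regular with nonconstant $\gamma$.*

(i) *Every run satisfies $G_n\gtrsim n^{-\mu_1}(\log n)^{1-\nu}$.*

(ii) *Every exact run satisfies $\limsup n^\mu G_n=\infty$ for all $\mu>\mu_\ast$.*

*Both statements also hold for $R_n$ and $\mathrm{risk}_n$.*

So on each of these objectives, and for all large budgets, the sparse grid is better by a power of $n$. The loss also appears in actual errors, and changing the estimator does not remove it.

**Corollary 3.3.** *Let $\nu\ge5/2$ and $\mu>\mu_\ast$. Fix an initial design, a deterministic rule that selects a maximizer of PEI from the data, and estimators $\hat v_n$ that are functions of the first $n$ observations. For a dense set of regular $f$,*
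$$\limsup_n\, n^\mu\|\hat v_n-v_f^\star\|_\infty=\infty .$$

### 3.2. Where PEI evaluates

Write $s_i=\sigma_{i-1}(x_i)$, $\bar x_i=(\alpha_i,\gamma(\alpha_i))$, and $u_i=v_i-\gamma(\alpha_i)$. We begin with a form of the determinant argument of DeVore, Petrova, and Wojtaszczyk [4]. Bounds of this kind were applied to expected improvement in [12].

**Lemma 3.4.** *Let $D,R\ge1$, with $D$ an integer, and let $E\subset\mathcal H$ be a subspace of dimension at most $D$. Suppose that for each $i$ in a set $I$ there is $w_i\in E$ with*
$$\|w_i\|\le Rs_i,\qquad\|P_{i-1}(K_{x_i}-w_i)\|\le s_i/2 .$$
*Then $|I|\le2D\log_2(2R+1)$.*

*Proof.* We may assume $D<N=|I|<\infty$. Put $y_i=(w_i+P_{i-1}(K_{x_i}-w_i))/s_i$. This vector differs from $K_{x_i}/s_i$ by an element of $\mathcal N_{i-1}^\perp$. Hence it lies in $\mathcal N_i^\perp$, at distance $1$ from $\mathcal N_{i-1}^\perp$, and the Gram determinant of $(y_i)_{i\in I}$ is at least $1$.

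The $D$ largest eigenvalues of the Gram matrix sum to at most $N(R+\frac12)^2$. The others sum to at most $N/4$, since each $y_i$ is within $\frac12$ of $E$. By the arithmetic–geometric mean inequality,
$$1\le\Big(\frac{N(R+\frac12)^2}{D}\Big)^{D}\Big(\frac{N}{4(N-D)}\Big)^{N-D}\le2^{-N}(2R+1)^{2D}.\qquad∎$$

**Lemma 3.5.** *Let $0<h\le1$.*

(i) *The vectors $K_x$ with $\Delta(x)\le t$ are within $O(h^\nu)$ of a subspace of dimension $O(h^{-1}(1+\sqrt{t/h}))$.*

(ii) *The vectors $\partial_vK_{(\alpha,v)}$ with $|v-\gamma(\alpha)|\le h$ are within $O(h^{\nu-1})$ of a subspace of dimension $O(1/h)$.*

*Proof.* For (ii), cover the set by $O(1/h)$ squares of side $h$ and use (F1).

For (i), cover the set by $O(h^{-1/2}(1+\sqrt{t/h}))$ squares of side $\sqrt h$. On one square write $K_x=a(\alpha)\otimes b(v)$. Let $a_1,b_1$ be Taylor polynomials on its sides, and let $a_2,b_2$ be piecewise Taylor polynomials of mesh $h$. The values of $a_2\otimes b_1+a_1\otimes b_2-a_1\otimes b_1$ span $O(h^{-1/2})$ dimensions. They differ from $a\otimes b$ by
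$$(a-a_1)\otimes(b-b_1)+(a-a_2)\otimes b_1+a_1\otimes(b-b_2)=O(h^\nu).\qquad∎$$

**Proposition 3.6.** *Every run has the following properties.*

(a) *For each $\eta>0$, $\sigma_n\le C_\eta n^{-\nu}+\eta\Delta$ on $A\times V$.*

(b) *Outside a set $\mathcal C$ of indices with $O(\log n)$ elements in $[1,n]$,*
$$s_i\gtrsim\rho_{i-1},\qquad s_i\gtrsim\frac{i^{-\nu}+u_i^2}{\sqrt{\log(e+i^\nu u_i^2)}}\gtrsim i^{-\nu}.$$

*Proof.* Put $B=\|f\|$ and $\varepsilon_n=\min_{n_0\le j\le n}\rho_j$. The function $\tau$ is positive and increasing. It satisfies $z^+\le\tau(z)\le z^++1$, and $\tau(-z)\le e^{-z^2/2}$ for $z\ge0$. The first two steps adapt comparisons from [2].

*Step 1: the target and the variance.* At a maximizer of $m_n(\alpha,\cdot)$ we have $m_n\ge T_n$, hence $\tau(0)\sigma_n\le\rho_n$. Therefore
$$T_n\le m_n^\star\le f^\star+C\rho_n.\tag{3.1}$$
If $\sigma_n(x)\ge\max(\rho_n,\eta\Delta(x))$, the argument of $\tau$ at $x$ is thus at least $-(1/\eta+B+C)$, which forces $\sigma_n(x)\le C_\eta\rho_n$. Since $\sigma_n$ decreases with $n$, in all cases
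$$\sigma_n\le C_\eta\varepsilon_n+\eta\Delta.\tag{3.2}$$

Let $d_n=\max f-M_n$. At a global maximizer of $f$ we have $\Delta=0$ and $\rho_n\ge d_n-B\sigma_n$. So $d_n\lesssim\rho_n$, and $d_n\lesssim\varepsilon_n$ because $d_n$ is nonincreasing. Using (3.2) on the ridge as well, we get
$$T_n\ge f^\star-C\varepsilon_n.\tag{3.3}$$

*Step 2: the selected point.* Let $\mathcal C$ consist of the initial indices and those $i=n+1$ with $s_i<\theta\rho_n/(2B+2)$. For the latter, $m_n(x_i)-T_n(\alpha_i)\ge\theta\rho_n-s_i>0$. This implies $T_n(\alpha_i)=M_n$, and then $d_n-d_{n+1}\ge\theta\varepsilon_n/2$. As $d_n\lesssim\varepsilon_n$, only $O(1)$ such indices have $\varepsilon_n$ in any given interval $[\varepsilon,2\varepsilon)$.

For $i=n+1\notin\mathcal C$ we have $s_i\gtrsim\rho_n\ge\varepsilon_n$, and (3.3) gives $\theta\varepsilon_n\le s_i\,\tau(C-\Delta(x_i)/s_i)$. By (3.2), $s_i\lesssim\varepsilon_n+\Delta(x_i)$. The Gaussian decay of $\tau$ now yields
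$$s_i\gtrsim\frac{\varepsilon_n+\Delta(x_i)}{\sqrt{\log(e+\Delta(x_i)/\varepsilon_n)}}.\tag{3.4}$$

*Step 3: counting.* For powers of two $\varepsilon\le t\lesssim1$, let $I$ be the set of $i\notin\mathcal C$ with
$$\varepsilon_{i-1}\in[\varepsilon,2\varepsilon),\qquad\varepsilon_{i-1}+\Delta(x_i)\in[t,2t).$$
Put $L=\log(et/\varepsilon)$, so that $s_i\gtrsim t/\sqrt L$ on $I$. Lemma 3.5(i) with $h^\nu=ct/\sqrt L$ gives vectors $z_i$, in a space of dimension $O(t^{-1/\nu}L)$, with $\|K_{x_i}-z_i\|\le s_i/2$. Let $j=\min I-1$ and $w_i=P_jz_i$. By (3.2), $\|w_i\|\lesssim t$. Lemma 3.4 gives $|I|\lesssim t^{-1/\nu}L^2$.

Summing over $t$ and then over levels shows that $O(\varepsilon^{-1/\nu})$ indices have $\varepsilon_n\ge\varepsilon$. Hence $\varepsilon_n\lesssim n^{-\nu}$. Conversely, (F2) shows that
$$\text{a gap of length $h$ in $A\setminus\{\alpha_1,\dots,\alpha_n\}$ forces }\max_\alpha\sigma_n(\alpha,\gamma(\alpha))\gtrsim h^\nu.\tag{3.5}$$
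So $\varepsilon_n\asymp n^{-\nu}$ by (3.2). Both claims now follow from (3.2), (3.4), and Step 2. ∎

*Proof of Theorem 3.1.* If $g\in\mathcal N_n$ and $\|g\|\le\max(\delta,\|f\|)$, then (a) gives $|g|\le Cn^{-\nu}+\Delta/2$. Hence
$$f+g\le f^\star+Cn^{-\nu}-\Delta/2\ \text{ everywhere},\qquad f+g\ge f^\star-Cn^{-\nu}\ \text{ on the ridge}.$$
So $|(f+g)^\star-f^\star|\le Cn^{-\nu}$, and every profile maximizer of $f+g$ has $\Delta\le4Cn^{-\nu}$. The choice $g=-P_nf$ covers $m_n$. ∎

From now on $\nu\ge5/2$. Theorem 3.1 and Lemma 2.2 give $G_n\lesssim n^{-\nu/2}$. By (a), $\sigma_n\to0$ uniformly, so $P_n\to0$ strongly and hence uniformly on compact sets. Thus $\omega_n:=\max_x\|P_n\partial_v^2K_x\|\to0$, and
$$\|P_n\partial_vK_{(\alpha,v)}\|\le G_n+\omega_n|v-\gamma(\alpha)|.\tag{3.6}$$

**Lemma 3.7.** *Let $\nu\ge5/2$. Every run satisfies the following.*

(i) $\|P_n(K_{(\alpha,\gamma(\alpha))}-K_{(\alpha',\gamma(\alpha'))})\|\lesssim n^{1-\nu}|\alpha-\alpha'|$.

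(ii) *For a large constant $\Lambda$, the set $\mathcal E=\mathcal C\cup\{i:|u_i|>\Lambda i^{-\nu/2}\}$ has $O(\log^3n)$ elements in $[1,n]$.*

(iii) *If the run is exact, then for large $i\notin\mathcal E$,*
$$|u_i|\lesssim|\partial_v(f-m_{i-1})(x_i)|+|\partial_v\sigma_{i-1}(x_i)|,\qquad\text{and hence}\qquad|u_i|\lesssim G_{i-1}.$$

*Proof.* (i) Let $g\in\mathcal N_n$ have norm $1$. Take an interval in $A$ of length $h=1/n$ containing $\alpha$, and let $q$ be the Taylor polynomial of $\gamma$ at $\alpha$ of degree $r-2\ge1$. On this interval $|q-\gamma|\lesssim h^{\nu-1}$.

The function $\zeta=g(\cdot,q(\cdot))$ is bounded in $C^{r-1,1/2}$, and Proposition 3.6(a) gives $|\zeta|\lesssim h^\nu+h^{2\nu-2}\lesssim h^\nu$. Its Taylor polynomial of degree $r-1$ at $\alpha$ is therefore $O(h^\nu)$ on the interval. Markov's inequality for polynomials gives $|\zeta'(\alpha)|\lesssim h^{\nu-1}$. But $\zeta'(\alpha)$ is also the derivative of $g(\cdot,\gamma(\cdot))$ at $\alpha$. Integrating in $\alpha$ proves (i).

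(ii) Write
$$K_{x_i}=K_{\bar x_i}+u_i\partial_vK_{\bar x_i}+u_i^2z_i,\qquad z_i=\int_0^1(1-t)\,\partial_v^2K_{(\alpha_i,\gamma(\alpha_i)+tu_i)}\,dt .$$
After applying $P_{i-1}$, the first two terms have norm $O(i^{-\nu}+i^{-\nu/2}|u_i|)$. By Proposition 3.6(b), this is at most $s_i/4$ for $i\in\mathcal E\setminus\mathcal C$ if $\Lambda$ is large. For such $i\le n$ we also have $s_i\gtrsim u_i^2/\sqrt{\log n}$.

The map $x\mapsto\partial_v^2K_x$ is $\frac12$-Hölder. So, for any fixed $c>0$, all $z_i$ are within $c/\sqrt{\log n}$ of a space $E$ of dimension $O(\log^2n)$. Apply Lemma 3.4 to the projections $w_i$ of $u_i^2z_i$ onto $E$, with $R=O(\sqrt{\log n})$.

(iii) For large $i\notin\mathcal E$, $v_i$ is interior. Since $T_{i-1}$ does not depend on $v$, stationarity at $x_i$ reads
$$\Phi(z)\,\partial_vm_{i-1}(x_i)+\phi(z)\,\partial_v\sigma_{i-1}(x_i)=0,\qquad z=\frac{m_{i-1}(x_i)-T_{i-1}(\alpha_i)}{s_i}.$$
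Both $\Delta(x_i)$ and $\rho_{i-1}$ are $O(s_i)$, so (3.1) gives $z\ge-C$. Hence $\phi(z)/\Phi(z)$ is bounded. The first claim follows because $|\partial_vf(x_i)|\asymp|u_i|$. Its right-hand side is at most $(\|f\|+1)\|P_{i-1}\partial_vK_{x_i}\|$, so (3.6) and $\omega_n\to0$ give the second claim. ∎

### 3.3. Points near the ridge leave the slope undetermined

The next proposition converts closeness to the ridge into a lower bound.

**Proposition 3.8.** *Let $\nu\ge5/2$, let $\gamma$ be nonconstant, and let $\mu\in[\nu/2,\mu_1]$. If a run satisfies $|u_i|\lesssim i^{-\mu}$ for $i\notin\mathcal E$, then $G_n\gtrsim n^{-F(\mu)}(\log n)^{1-\nu}$.*

*Proof.* Put $J=n^{\nu/(\nu-1+\mu)}$. Since $\mu>1$, we have $J\log n=o(n)$. Call the indices in $(J,n]\setminus\mathcal E$ *late*. They satisfy
$$|u_i|\le U:=CJ^{-\mu},\qquad\sum_{i\text{ late}}u_i^2\lesssim J^{1-2\mu}.$$

*Step 1: few late points are close to one another.* Let $h=c_0/n$. Call a late index $i$ a *repeat* if $|\alpha_i-\alpha_j|\le2h$ for some late $j<i$. For such a pair,
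$$P_{i-1}K_{x_i}=P_{i-1}(K_{\bar x_i}-K_{\bar x_j})+P_{i-1}z_i,\qquad z_i=(K_{x_i}-K_{\bar x_i})-(K_{x_j}-K_{\bar x_j}).$$
For small $c_0$, the first term has norm at most $s_i/4$, by Lemma 3.7(i) and $s_i\gtrsim i^{-\nu}$.

The vector $z_i$ consists of two integrals of $\partial_vK$ over segments of length at most $U$ starting on the ridge. Apply Lemma 3.5(ii) with mesh $c/J\ge U$. It places $z_i$ within
$$O\big(U(c/J)^{\nu-1}\big)=O(c^{\nu-1}n^{-\nu})$$
of a space of dimension $O(J)$, and this distance is at most $s_i/4$ for small $c$. By Lemma 3.4 with $R=O(n^\nu)$, there are $O(J\log n)$ repeats.

Call late indices that are not repeats *good*, and all other indices up to $n$ *bad*. Good abscissae are $2h$-separated, and there are $O(J\log n)$ bad indices.

*Step 2: choice of a cell.* Choose an interval $I_0\subset(-1,1)$ and $\kappa\in(0,1]$ with $|\gamma'|\ge8\kappa$ on $I_0$. Choose a smooth $\chi$ supported in $I_0$ and equal to $1$ on a subinterval $I_1$.

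Let $\ell=c/(J\log n)$, and pack $I_1$ with disjoint intervals $I$ of length $\ell$. Discard $I$ if some bad $j$ has $\alpha_j\in I$ or $v_j\in\gamma(I)$. Each bad index removes at most two intervals, so at least half remain when $c$ is small. One of the remaining intervals satisfies
$$\sum_{j\text{ good},\ \alpha_j\in I}u_j^2\lesssim\ell J^{1-2\mu}.\tag{3.7}$$
Fix this $I$ and let $\alpha_0$ be its center. It contains $O(n\ell)$ good abscissae.

*Step 3: a perturbation invisible to the design.* Let $q$ be the Taylor polynomial of $\gamma$ at $\alpha_0$ of degree $r-2$. Set
$$\psi(v)=\ell^\nu\,\Theta\Big(\frac{v-\gamma(\alpha_0)}{\kappa\ell}\Big),\qquad g_0(\alpha,v)=\chi(\alpha)\psi(v)-\mathbf 1_I(\alpha)\,\psi(q(\alpha)).$$
For $\alpha\in I_0$ with $|\alpha-\alpha_0|\ge\ell/4$ we have $|\gamma(\alpha)-\gamma(\alpha_0)|\ge2\kappa\ell$. Also $U=o(\ell)$, and $|q-\gamma|\lesssim\ell^{\nu-1}=o(\ell)$ on $I$. The second term of $g_0$ is therefore smooth and supported in the middle half of $I$, and scaling gives $\|g_0\|\lesssim1$.

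The function $g_0$ vanishes at all bad points, because $\psi$ is supported in $\gamma(I)$. It also vanishes at good points with $|\alpha_j-\alpha_0|\ge\ell/4$. At the other good points,
$$|g_0(x_j)|\lesssim\ell^{\nu-1}\big(|u_j|+\ell^{\nu-1}\big).$$
Put $g_1(\alpha,v)=\sum_{j\text{ good}}g_0(x_j)\,\Theta((\alpha-\alpha_j)/h)$. The nonzero terms have disjoint supports inside $I$, so $g=g_0-g_1\in\mathcal N_n$. By (F2), (3.7), and $\ell\le1/J$,
$$\|g_1\|^2\lesssim n^{2\nu}\ell^{2\nu-2}\big(\ell J^{1-2\mu}+n\ell^{2\nu-1}\big)\le1+n^{2\nu+1}J^{-(4\nu-3)}.$$
The last term is at most $1$ when $\mu\le(2\nu^2-2\nu+1)/(2\nu+1)$. This holds for all $\mu\le\mu_1=(2\nu^2-2\nu)/(3\nu-2)$. Indeed, for $\nu\ge3$ one compares numerators and denominators, and for $\nu=5/2$ the condition is $15/11\le17/12$.

Thus $\|g\|\lesssim1$, while $\partial_vg(\alpha_0,\gamma(\alpha_0))=\ell^{\nu-1}/\kappa$. So $G_n\gtrsim\ell^{\nu-1}$, as claimed. ∎

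*Proof of Theorem 3.2.* Part (i) is Proposition 3.8 with $\mu=\nu/2$, whose hypothesis holds by the definition of $\mathcal E$.

For (ii), suppose that $G_n\lesssim n^{-\mu}$ with $\mu>\mu_\ast$. We may assume $\mu\le\mu_1$. Lemma 3.7(iii) gives $|u_i|\lesssim i^{-\mu}$ outside $\mathcal E$. Proposition 3.8 then gives $G_n\gtrsim n^{-F(\mu)}(\log n)^{1-\nu}$, which is impossible because $F(\mu)<\mu$. Lemma 2.2 transfers both parts to $R_n$ and $\mathrm{risk}_n$. ∎

*Proof of Corollary 3.3.* Regular functions with nonconstant optimizer form an open set. It is dense among regular functions, as one sees by adding a small multiple of $\alpha v$. Fix any closed ball in this set, with center $f_1$.

Given $f_j$ and a small $\delta_j>0$, Theorem 3.2(ii) provides $n_j>n_{j-1}$ and $g_j$ with $\|g_j\|\le\delta_j$ such that $g_j$ vanishes at the first $n_j$ points of the run for $f_j$ and
$$\|v^\star_{f_j+g_j}-v^\star_{f_j}\|_\infty\ge4j\,n_j^{-\mu}.$$
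The functions $f_j$ and $f_j+g_j$ yield the same $\hat v_{n_j}$. Let $f_{j+1}$ be one of them for which the error is at least $2j\,n_j^{-\mu}$.

Choose the successive $\delta_j$ so small that $f=\lim f_j$ exists in the ball and $\|v_f^\star-v^\star_{f_{j+1}}\|_\infty\le j\,n_j^{-\mu}$ for every $j$. Later perturbations leave the first $n_j$ observations unchanged. So the error for $f$ at time $n_j$ is at least $j\,n_j^{-\mu}$. ∎

## 4. A test case attaining the exponent $\nu/2$

### 4.1. Description of the test case

Take
$$f_0(\alpha,v)=k_A(\alpha)\,k_V(v).$$
This function is regular, with $\gamma\equiv0$. A nearly constant optimizer also occurs in the sphere packing study of [5].

**Theorem 4.1.** *Let $\nu\ge5/2$, and let the initial design contain the origin. Every exact run on $f_0$ satisfies*
$$\limsup_n\, n^{\nu/2}G_n>0,$$
*and likewise for $R_n$ and $\mathrm{risk}_n$.*

In particular, fix such an initial design, a deterministic exact selection rule, and a sufficiently small ball around $f_0$ in $\mathcal H$. By Theorem 3.1, the worst-case plug-in error over the ball is $O(n^{-\nu/2})$. By Theorem 4.1, no estimator based on the PEI data has worst-case error $o(n^{-\nu/2})$. On the same ball the sparse grid achieves $O(n^{-(\nu-1)})$.

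The proof is by contradiction. We show that if the slope were known to accuracy $o(n^{-\nu/2})$, each new distance $|u_i|$ would be a small multiple of a local sum of earlier ones. Nearly all points would then collapse onto the ridge, and too few would remain to determine the slope.

### 4.2. A localization lemma

The locality comes from the exponential decay of splines away from their data. This is classical, and we follow the energy method used for kernel Lagrange functions in [6]. We need a version that allows a set $Y'$ of uncontrolled knots.

**Lemma 4.2.** *Fix $c_1,C_1>0$ and let $0<h\le1$. Let $Y,Y'\subset A$ be finite, with $\pm1\in Y'$. Assume that $Y$ is $c_1h$-separated and that every subinterval of $A$ of length $C_1h$ meets $Y\cup Y'$. Let $\zeta$ be a linear combination of the $k_A(\cdot-y)$, $y\in Y\cup Y'$, with $\|\zeta\|_{\mathcal H_A}\le W$ and $\sup_A|\zeta|\le h^\nu W$. Then, for $\alpha\in A$,*
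$$|\zeta(\alpha)|\lesssim\sum_{y\in Y}e^{-c|\alpha-y|/h}|\zeta(y)|+h^\nu W\,e^{-c\,\mathrm{dist}(\alpha,Y')/h},$$
*with constants depending only on $k_A,c_1,C_1$.*

*Proof.* The spectral density of $k_A$ is proportional to $(a^2+\xi^2)^{-r}$ for some $a>0$. So its RKHS on $\mathbb R$ has inner product
$$[\zeta,\psi]=\sum_{l=0}^r\pi_l\int\zeta^{(l)}\psi^{(l)},\qquad\pi_l>0.$$
By the reproducing property, $[\zeta,\zeta]\le W^2$, and $[\zeta,\psi]=0$ whenever $\psi$ vanishes on $Y\cup Y'$.

Let $L=2r(c_1+C_1)$ and $I_j=[\alpha-jLh,\alpha+jLh]$. If $I_3$ meets $Y'$, the uniform bound on $\zeta$ suffices. Otherwise let $j_0\ge3$ be the largest $j$ with $I_j\cap Y'=\emptyset$. Then $I_{j_0}\subset A$. Put
$$e_j=\sum_l\pi_l\int_{I_j}|\zeta^{(l)}|^2,\qquad D_j=h^{-2\nu}\sum_{y\in Y\cap I_j}\zeta(y)^2 .$$
Every interval $S\subset I_{j_0}$ of length $Lh$ contains $r$ separated points of $Y$. Polynomial interpolation at these points and scaling give, for $0\le l\le r$,
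$$h^{2(l-r)}\int_S|\zeta^{(l)}|^2+h^{-2\nu}\sup_S\zeta^2\lesssim\int_S|\zeta^{(r)}|^2+h^{-2\nu}\sum_{y\in Y\cap S}\zeta(y)^2.\tag{4.1}$$

For $1\le j\le j_0-2$, take a cutoff $\chi$ equal to $1$ on $I_j$ and supported in $I_{j+1}$, with $|\chi^{(l)}|\lesssim h^{-l}$. The function
$$\psi=\sum_{y\in Y}\chi(y)\zeta(y)\,\Theta\big(2(\cdot-y)/(c_1h)\big)$$
is supported in $I_{j+2}$ and has $[\psi,\psi]\lesssim D_{j+1}$. Since $\chi\zeta-\psi$ vanishes on $Y\cup Y'$, we have $[\zeta,\chi\zeta]=[\zeta,\psi]$. Applying (4.1) to the two components of $I_{j+1}\setminus I_j$ gives
$$e_j-C(e_{j+1}-e_j+D_{j+1})\le[\zeta,\chi\zeta]=[\zeta,\psi]\le\tfrac12e_{j+2}+CD_{j+1}.$$
As $e_{j+1}\le e_{j+2}$, it follows that $e_j\le\beta e_{j+2}+C'D_{j+1}$, where $\beta=(C+\frac12)/(C+1)<1$. Iterating,
$$e_1\lesssim\beta^{j_0/2}W^2+\sum_{j\le j_0}\beta^{j/2}D_j .$$
Finally, $\zeta(\alpha)^2\lesssim h^{2\nu}(e_1+D_1)$ by (4.1). A point $y$ enters $D_j$ only when $j\ge|\alpha-y|/(Lh)$, and $\mathrm{dist}(\alpha,Y')\le(j_0+1)Lh$. Taking square roots completes the proof. ∎

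### 4.3. Proof of Theorem 4.1

Since $f_0=K_{(0,0)}$ and the origin has been evaluated, $m_n=f_0$ for all $n\ge n_0$. Also $u_i=v_i$.

Suppose that $G_n=o(n^{-\nu/2})$. Put $b_i=\Lambda i^{-\nu/2}$, so that $|v_i|\le b_i$ for $i\notin\mathcal E$. By (3.6) there are $\lambda_i\to0$ with
$$\|P_{i-1}\partial_vK_{(\alpha,v)}\|\le\lambda_ib_i\qquad(\alpha\in A,\ |v|\le2^\nu b_i).\tag{4.2}$$
We add finitely many indices to $\mathcal E$, so that every $i\notin\mathcal E$ is as large as needed. In particular, $\lambda_i\le1$ and $2^\nu b_i\le1$ for such $i$.

*Step 1: separation.* Let $i\notin\mathcal E$, $j<i$, and $|v_j|\le2^\nu b_i$. By Lemma 3.7(i) and (4.2),
$$i^{-\nu}\lesssim s_i=\|P_{i-1}(K_{x_i}-K_{x_j})\|\lesssim i^{1-\nu}|\alpha_i-\alpha_j|+\lambda_ii^{-\nu}.$$
Hence
$$|\alpha_i-\alpha_j|\ge c/i.\tag{4.3}$$

*Step 2: the distance to the ridge is controlled by a spline.* Fix $i\notin\mathcal E$, and put
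$$g=P_{i-1}\partial_vK_{(\alpha_i,0)},\qquad\zeta=g(\cdot,0).$$
By (4.2), $\|g\|\le\lambda_ib_i$ and
$$|g(\alpha,v)-\zeta(\alpha)|\le\lambda_i^2b_i^2|v|\qquad(|v|\le b_i).\tag{4.4}$$
Moreover,
$$\partial_v\sigma_{i-1}(x_i)=\frac{\langle P_{i-1}K_{x_i},P_{i-1}\partial_vK_{x_i}\rangle}{s_i}=\frac{g(x_i)}{s_i}+O(\omega_{i-1}|v_i|).$$
Lemma 3.7(iii) and (4.4) now give $|v_i|\lesssim i^\nu|\zeta(\alpha_i)|+(\lambda_i^2+\omega_{i-1})|v_i|$. Absorbing the last term,
$$|v_i|\lesssim i^\nu|\zeta(\alpha_i)|.\tag{4.5}$$

The function $g-\partial_vK_{(\alpha_i,0)}$ is a combination of the $K_{x_j}$, $j<i$. Since $k_V'(0)=0$, the function $\partial_vK_{(\alpha_i,0)}$ vanishes on the line $v=0$. So $\zeta$ is a combination of the $k_A(\cdot-\alpha_j)$, $j<i$. Restriction to this line does not increase the norm, so $\|\zeta\|_{\mathcal H_A}\le\lambda_ib_i$. Proposition 3.6(a) gives $\sup_A|\zeta|\lesssim i^{-\nu}\lambda_ib_i$.

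*Step 3: a contraction.* Let $Y$ consist of the $\alpha_j$ with $j<i$, $j\notin\mathcal E$, and $|v_j|\le b_i$. Let $Y'$ consist of $\pm1$ and the abscissae of the other indices $j<i$.

Since $b_j$ decreases with $j$, (4.3) shows that $Y$ is $c/i$-separated. By (3.5) and Proposition 3.6(a), the gaps of $Y\cup Y'$ are $O(1/i)$. For the indices defining $Y$, the identity $g(x_j)=0$ and (4.4) give $|\zeta(\alpha_j)|\le\lambda_i^2b_i^2|v_j|$.

Define $a_j=1$ for $j\in\mathcal E$ and $a_j=|v_j|$ otherwise. Every index contributing to $Y'$ has $a_j\ge b_i$. Apply Lemma 4.2 with $h=1/i$ and $W=C\lambda_ib_i$, and insert the result in (4.5). This gives
$$a_i\lesssim\lambda_i\Big(\sum_{j<i}a_j\,e^{-ci|\alpha_i-\alpha_j|}+e^{-ci(1-|\alpha_i|)}\Big)\qquad(i\notin\mathcal E).\tag{4.6}$$

*Step 4: almost all points collapse onto the ridge.* Let $p=1/(4\nu+4)$ and $S_n=1+\sum_{j\le n}a_j^p$. By (4.3), the $\alpha_i$ with $i\in(N,2N]\setminus\mathcal E$ are $c/(2N)$-separated. The sum of $e^{-cpi|\alpha_i-y|}$ over these $i$ is therefore bounded uniformly in $y$ and $N$.

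Raise (4.6) to the power $p$, use the subadditivity of $t\mapsto t^p$, and sum over these $i$. With Lemma 3.7(ii), we obtain
$$S_{2N}-S_N\le C\log^3N+o(1)\,S_{2N}.$$
Iterating over powers of two gives $S_n=n^{o(1)}$. Consequently
$$\#\{j\le n:a_j>n^{-\nu-1}\}\le n^{1/4}S_n\le n^{1/3}.$$
Call these indices bad. The other indices $j\le n$ lie outside $\mathcal E$ and have $|v_j|\le n^{-\nu-1}\le b_n$. By (4.3), their abscissae are $c/n$-separated.

*Step 5: the contradiction.* Choose an interval in $A$ with center $\alpha_0$ and length $4\ell\asymp n^{-1/3}$ that contains no bad abscissa. Put
$$g_0(\alpha,v)=v\,\ell^\nu\,\Theta\Big(\frac{\alpha-\alpha_0}{\ell}\Big),\qquad g_1(\alpha,v)=\sum_{j\le n\text{ not bad}}g_0(x_j)\,\Theta\Big(\frac{2n(\alpha-\alpha_j)}{c}\Big).$$
Both functions vanish for $\alpha$ outside that interval, and $g_0-g_1\in\mathcal N_n$. By (F2), $\|g_0\|\lesssim1$ and
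$$\|g_1\|^2\lesssim n^{2\nu}\cdot n\cdot n^{-2\nu-2}\le1 .$$
Since $\partial_v(g_0-g_1)(\alpha_0,0)=\ell^\nu$, we get $G_n\gtrsim n^{-\nu/3}$. This contradicts $G_n=o(n^{-\nu/2})$. The statements for $R_n$ and $\mathrm{risk}_n$ follow from Lemma 2.2. ∎

## 5. Conclusions

For regular objectives on a square and a fixed separable Matérn prior of half-integer smoothness $\nu\ge3/2$, the worst-case exponent of PEI for the profile optimizer is exactly $\nu/2$. At $\nu=3/2$ no strategy improves on this order, which is consistent with the experiments of [5]. For $\nu\ge5/2$ the best exponent is $\nu-1$, and reaching it requires no adaptivity.

With a known budget and $\nu\ge5/2$, the loss is easy to avoid. Spending half the evaluations on PEI and half on the sparse grid gives plug-in errors $O(n^{-\nu})$ for $f^\star$ and $O(n^{-(\nu-1)})$ for $v_f^\star$, because adding points only shrinks $\mathcal N_n$.

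Some questions remain open. Theorem 4.1 concerns infinitely many budgets, not all of them. For an individual objective with nonconstant optimizer and $\nu\ge5/2$, we have only placed the exponent of exact PEI between $\nu/2$ and $\mu_\ast$. Higher dimensions, isotropic kernels, noise, and estimated hyperparameters are not covered.

## References

[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, New York, 2007.

[2] A. D. Bull, *Convergence rates of efficient global optimization algorithms*, J. Mach. Learn. Res., 12 (2011), pp. 2879–2904.

[3] H.-J. Bungartz and M. Griebel, *Sparse grids*, Acta Numer., 13 (2004), pp. 147–269.

[4] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013), pp. 455–466.

[5] D. Ginsbourger, J. Baccou, C. Chevalier, F. Perales, N. Garland, and Y. Monerie, *Bayesian adaptive reconstruction of profile optima and optimizers*, SIAM/ASA J. Uncertain. Quantif., 2 (2014), pp. 490–510.

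[6] T. Hangelbroek, F. J. Narcowich, and J. D. Ward, *Kernel approximation on manifolds I: Bounding the Lebesgue constant*, SIAM J. Math. Anal., 42 (2010), pp. 1732–1760.

[7] C. Kyger, J. Fernandez, J. A. Grunenwald, J. Braun, and A. S. Booth, *Profile Bayesian optimization for expensive computer experiments*, preprint, arXiv:2512.23581, 2025.

[8] T. L. Lai and H. Robbins, *Iterated least squares in multiperiod control*, Adv. in Appl. Math., 3 (1982), pp. 50–73.

[9] C. Qin, D. Klabjan, and D. Russo, *Improving the expected improvement algorithm*, in Advances in Neural Information Processing Systems 30, 2017.

[10] O. Roustant, D. Ginsbourger, and Y. Deville, *DiceKriging, DiceOptim: Two R packages for the analysis of computer experiments by kriging-based metamodeling and optimization*, J. Stat. Software, 51 (2012), pp. 1–55.

[11] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston, 1988.

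[12] E. Vazquez and S. Petit, preprint, arXiv:2607.29245, 2026.

[13] H. Wang, Y. Zheng, S. Wang, and S. H. Ng, *Convergence rates of Gaussian process Thompson sampling for efficient global optimization*, preprint, arXiv:2610.19925, 2026.
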